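# Query Expressibility in Ontology-Based Data Access: A Tetrachotomy for Fixed $\mathcal{ELHU}$-Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressibility problem of ontology-based data access asks whether a source query has an equivalent over the ontology, and the verification problem asks whether a given query is such an equivalent. For GAV mappings and UCQs, Lutz, Marti, and Sabellek proved both problems 2ExpTime-complete in $\mathcal{EL}$, and coNExpTime-complete for rooted source queries. They left open the cases of CQs and of expressive description logics. Keeping GAV mappings, we determine the complexity for *every fixed ontology* in $\mathcal{ELHU}$, the extension of $\mathcal{EL}$ with role inclusions and disjunction. The problems are complete for $\Pi^p_2$, PSpace, 2ExpTime, or 2NExpTime. For rooted source queries, these four cases become $\Pi^p_2$, $\Pi^p_2$, coNExpTime, and 2NExpTime. All lower bounds hold for CQs. When the ontology is part of the input, both problems are 2NExpTime-complete for all logics between $\mathcal{ELU}$ and $\mathcal{ALCHI}$, even for rooted CQs.

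## Introduction

In ontology-based data access (OBDA), mappings translate source data into the vocabulary of an ontology, and users pose their queries in that vocabulary (Poggi et al. 2008). The designer of such a system needs to know whether the queries that used to be run on the sources can still be asked. Lutz, Marti, and Sabellek (2018), henceforth LMS, studied two decision problems that capture this. *Expressibility* asks whether some target query returns exactly the answers of a given source query. *Verification* asks whether a given target query does.

LMS consider global as view (GAV) mappings and unions of conjunctive queries (UCQs). They prove both problems $\Pi^p_2$-complete in DL-Lite and 2ExpTime-complete between $\mathcal{EL}$ and $\mathcal{ELHI}$, where the latter bound drops to coNExpTime for rooted source queries. They ask whether the complexity decreases when the source query is a conjunctive query (CQ), and what happens in logics such as $\mathcal{ALC}$. Moreover, their lower bounds for $\mathcal{EL}$ let the ontology grow with the input, and so do not tell us which ontologies are difficult.

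This paper answers both questions and classifies all individual ontologies in $\mathcal{ELHU}$, that is, $\mathcal{EL}$ with role inclusions and disjunction. Our main result is that, for GAV mappings and any fixed such ontology, both problems are complete for the classes in one row of the following table. The upper bounds hold for UCQs and the lower bounds for CQs.

| Ontology | Example | Rooted source queries | Unrestricted |
|---|---|---|---|
| shallow | $\exists r.A\sqsubseteq B$ | $\Pi^p_2$ | $\Pi^p_2$ |
| thin | $\exists r.A\sqsubseteq A$ | $\Pi^p_2$ | PSpace |
| branching | $\exists r.A\sqcap\exists s.A\sqsubseteq A$ | coNExpTime | 2ExpTime |
| disjunctive | $A\sqsubseteq B\sqcup B'$ | 2NExpTime | 2NExpTime |

The last row comprises the ontologies that are not equivalent to an $\mathcal{ELH}$-ontology. The other rows are distinguished by the shape of the most general trees that yield given consequences.

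In particular, the lower bounds of LMS hold for CQs and one fixed $\mathcal{EL}$-axiom, and rootedness ceases to help as soon as disjunction is essential. We prove the 2NExpTime upper bound for all of $\mathcal{ALCHI}$, with the ontology as part of the input.

Expressibility has since been studied under the name of query abstraction, with an emphasis on approximations and on richer mappings and target queries (Cima, Lenzerini, and Poggi 2019; Leclère, Mugnier, and Pérution-Kihli 2025). Technically closer is the work on containment in monadic Datalog (Benedikt et al. 2020), in Horn description logics (Bienvenu et al. 2016), and in monadic disjunctive Datalog, where containment in a CQ is 2NExpTime-complete (Bourhis and Lutz 2016). In those results, the program or ontology is part of the input.

Classifications of individual ontologies and ontology-mediated queries are known for the data complexity of query evaluation. Lutz and Wolter (2012) showed that essential disjunction causes coNP-hardness. Lutz and Sabellek (2022) proved an AC$^0$/NL/PTime trichotomy for $\mathcal{EL}$, based on the depth and pathwidth of minimal ABoxes. Our first three classes and our pumping argument are modelled on theirs. We need minimality under homomorphisms rather than under inclusion, because our reductions do not control the database. We also borrow the comparison of addresses through path lengths (Björklund, Martens, and Schwentick 2008; Lutz 2008) and the counting trees of Bourhis and Lutz. The upper bound for $\mathcal{ALCHI}$ follows the method of Feder and Vardi (1998), as analyzed by Bourhis and Lutz.

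Two proofs are given in the appendix.

## Preliminaries

*Databases and Queries.* A database $D$ is a finite set of facts over relation names of positive arity, and $\mathsf{adom}(D)$ is its set of constants. CQs have no equality atoms. Their answer variables may repeat, and each occurs in an atom. A UCQ is a disjunction of CQs of the same arity. It is *rooted* if every connected component of each of its CQs contains an answer variable. We freely view CQs as databases and call a homomorphism from a CQ a *match*.

*Ontologies.* $\mathcal{ELU}$-concepts are built from $\top$ and concept names using $\sqcap$, $\sqcup$, and $\exists r$ for role names $r$. An $\mathcal{ELHU}$-ontology is a finite set of inclusions between such concepts and inclusions between role names. Dropping $\mathcal U$ forbids $\sqcup$, and dropping $\mathcal H$ forbids role inclusions. $\mathcal{ALCHI}$ adds negation and inverse roles; see (Baader et al. 2017).

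An ABox $\mathcal A$ is a database over concept and role names. We write $\mathcal A,\mathcal O\models q(\mathbf a)$ if $\mathbf a$ is a tuple over $\mathsf{adom}(\mathcal A)$ and $q(\mathbf a)$ holds in all models of $\mathcal A$ and $\mathcal O$. This relation is preserved under homomorphisms of ABoxes. For UCQs, it is in NP in $\mathcal{ELH}$ (Krötzsch, Rudolph, and Hitzler 2007) and in 2ExpTime in $\mathcal{ALCHI}$ (Glimm et al. 2008).

We view an $\mathcal{EL}$-concept $C$ as a finite tree-shaped ABox. We write $C_v$ for its subtree at node $v$, and $C\to C'$ if there is a root-preserving homomorphism from $C$ to $C'$.

Let $\mathcal O$ be an $\mathcal{ELH}$-ontology and $\mathsf{sub}(\mathcal O)$ its set of subconcepts. The *type* $\mathsf{tp}_{\mathcal A}(a)$ is the set of members of $\mathsf{sub}(\mathcal O)$ that $\mathcal A$ and $\mathcal O$ entail at $a$, and $\mathsf{tp}(C)$ is the type of the root of $C$. We use three standard consequences of the universal model construction.

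- **(F1)** Homomorphisms can only enlarge types, and $\mathsf{tp}_{\mathcal A}(a)$ is the type of a finite initial part of the forward unravelling of $\mathcal A$ at $a$.
- **(F2)** The type of $A_1\sqcap\dots\sqcap A_k\sqcap\exists r_1.C_1\sqcap\dots\sqcap\exists r_m.C_m$ consists of the members of $\mathsf{sub}(\mathcal O)$ that follow under $\mathcal O$ from the $A_i$ together with all $\exists s.X\in\mathsf{sub}(\mathcal O)$ such that $\mathcal O\models r_j\sqsubseteq s$ and $X\in\mathsf{tp}(C_j)$ for some $j$.
- **(F3)** If $\mathcal A,\mathcal O\models q(\mathbf a)$ for a UCQ $q$, then there is an $\mathcal A_0\subseteq\mathcal A$ with at most $2|q|$ facts that mentions all of $\mathbf a$ and such that $q(\mathbf a)$ follows from $\mathcal O$, $\mathcal A_0$, and the assertions $X(b)$ with $b\in\mathsf{adom}(\mathcal A_0)$ and $X\in\mathsf{tp}_{\mathcal A}(b)$.

*Ontology-Based Data Access.* A GAV mapping is a rule whose body is a conjunction of atoms over the source schema $\mathbf S$ and whose head is $A(x)$, $r(x,y)$, or $r(x,x)$. Head variables occur in the body. For a finite set $\mathbf M$ of mappings, $\mathbf M(D)$ is the ABox of all facts that the mappings produce on $D$. An OBDA specification is a triple $(\mathcal O,\mathbf M,\mathbf S)$, and $[\mathcal L,\mathrm{GAV}]$ is the class of specifications with $\mathcal O$ in $\mathcal L$.

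**Definition 1 (LMS).** A target query $q_t$ is a *realization* of a source query $q_s$ if, for all $\mathbf S$-databases $D$ and tuples $\mathbf a$,
$$D\models q_s(\mathbf a)\iff \mathbf M(D),\mathcal O\models q_t(\mathbf a).$$
*Verification* asks, given a specification and UCQs $q_s,q_t$, whether $q_t$ is a realization of $q_s$. *Expressibility* asks, given a specification and $q_s$, whether some UCQ is a realization of $q_s$.

We speak of these problems *under $\mathcal O$* when $\mathcal O$ is fixed. The input may then use both symbols from $\mathcal O$ and other symbols. All hardness results are under polynomial time reductions.

## Characterizations

A *counterexample* is a pair $(D,\mathbf a)$ with $\mathbf M(D),\mathcal O\models q_t(\mathbf a)$ and $D\not\models q_s(\mathbf a)$. Let $\mathbf M(q_s)$ be the UCQ obtained by applying $\mathbf M$ to each CQ $p$ of $q_s$. If an answer variable disappears from $\mathbf M(p)$, then the database $p$ shows that $q_s$ is not expressible. We disregard this case from now on. The next lemma restates the characterizations of LMS.

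**Lemma 2.** *Let $\mathcal O$ be an $\mathcal{ALCHI}$-ontology.*

1. *$q_t$ is a realization of $q_s$ iff $\mathbf M(p),\mathcal O\models q_t(\mathbf x)$ for every CQ $p(\mathbf x)$ of $q_s$ and there is no counterexample.*
2. *$q_s$ is expressible iff $\mathbf M(q_s)$ is a realization of $q_s$ iff there is no counterexample for $q_t=\mathbf M(q_s)$.*

*Proof.* Point 1 follows from preservation under homomorphisms. Its first condition always holds for $q_t=\mathbf M(q_s)$. If $q_t$ is any realization, then that condition implies that every model of $\mathcal O$ satisfying $\mathbf M(q_s)(\mathbf a)$ satisfies $q_t(\mathbf a)$. A counterexample for $\mathbf M(q_s)$ would thus be one for $q_t$. ∎

The query $\mathbf M(q_s)$ has polynomial size and can be computed in polynomial time with an NP oracle. For all our upper bounds, it therefore suffices to decide whether a counterexample exists. In $\mathcal{ELH}$, counterexamples are assembled from the following trees.

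**Definition 3.** Let $\mathcal O$ be an $\mathcal{ELH}$-ontology. An $\mathcal{EL}$-concept $W$ is *critical* if

- the identity is the only homomorphism $W\to W$, and
- $C\to W$ and $\mathsf{tp}(C)=\mathsf{tp}(W)$ imply $W\to C$.

The *Strahler number* of a tree is the least $k$ such that its nodes can be given ranks from $\{1,\dots,k\}$ so that every node has no child of larger rank and at most one child of equal rank. We call $\mathcal O$

- *shallow* if its critical concepts have bounded depth,
- *thin* if they have unbounded depth but bounded Strahler number, and
- *branching* if they have unbounded Strahler number.

An $\mathcal{ELHU}$-ontology is *disjunctive* if it is not equivalent to any $\mathcal{ELH}$-ontology.

**Lemma 4.** *Let $\mathcal O$ be an $\mathcal{ELH}$-ontology.*

1. *For every ABox $\mathcal A$ and constant $a$, some critical concept of type $\mathsf{tp}_{\mathcal A}(a)$ maps to $\mathcal A$ with its root sent to $a$.*
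2. *Subtrees of critical concepts are critical.*
3. *Critical concepts have outdegree at most $|\mathsf{sub}(\mathcal O)|$.*

*Proof.* For Point 1, take the concept $C$ provided by (F1). Up to homomorphic equivalence, only finitely many concepts map to $C$. Among those with the type of $C$, take a $\to$-minimal one, and let $W$ be a smallest concept equivalent to it. No subtree of $W$ maps to a sibling subtree attached by the same role, since it could then be deleted. By induction on depth, the identity is the only homomorphism $W\to W$.

For Point 2, note that endomorphisms of $W_v$ extend to $W$. Let $C\to W_v$ have the type of $W_v$, and obtain $W'$ from $W$ by replacing $W_v$ with $C$. There is a natural homomorphism $g:W'\to W$, and $\mathsf{tp}(W')=\mathsf{tp}(W)$ by (F2). Hence there is an $f:W\to W'$. As $g\circ f$ is the identity, $f$ sends $v$ to the root of $C$. Thus $W_v\to C$.

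For Point 3, suppose that a node has more than $|\mathsf{sub}(\mathcal O)|$ children. By (F2), one of them can be deleted without changing the type. Then $W$ maps to a proper part of itself, a contradiction. ∎

**Example 5.** Under $\exists r.A\sqsubseteq B$, critical concepts have depth at most one. Under $\exists r.A\sqsubseteq A$, they are $\top$ and the paths $\exists r.\cdots\exists r.A$. Under $\exists r.A\sqcap\exists s.A\sqsubseteq A$, the concepts $W_0=A$ and $W_{i+1}=\exists r.W_i\sqcap\exists s.W_i$ are all critical. These ontologies are thus shallow, thin, and branching, respectively.

Our problems depend only on the models of $\mathcal O$, so a non-disjunctive ontology can be replaced by any equivalent $\mathcal{ELH}$-ontology. The following theorem therefore covers all of $\mathcal{ELHU}$.

**Theorem 6.** *For GAV mappings, expressibility and verification under $\mathcal O$ are*

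1. *$\Pi^p_2$-complete if $\mathcal O$ is shallow, also for rooted source queries;*
2. *PSpace-complete if $\mathcal O$ is thin, and $\Pi^p_2$-complete for rooted source queries;*
3. *2ExpTime-complete if $\mathcal O$ is branching, and coNExpTime-complete for rooted source queries;*
4. *2NExpTime-complete if $\mathcal O$ is disjunctive, also for rooted source queries.*

*This holds both when source and target queries are UCQs and when they are CQs.*

The upper bounds are Theorems 7 and 10. The lower bounds are Theorems 14 and 18.

## Expressibility and Verification in $\mathcal{ELH}$: Upper Bounds

**Theorem 7.** *The upper bounds in Points 1–3 of Theorem 6 hold for UCQs.*

The bounds in Point 3 are due to LMS, but our proof yields them as well. Fix an $\mathcal{ELH}$-ontology $\mathcal O$ and put $c=2^{|\mathsf{sub}(\mathcal O)|}$.

An *annotated ABox* $\mathcal B$ assigns to each of its facts a mapping whose head has the same relation name. Its *unfolding* $U(\mathcal B)$ contains, for each fact, a fresh copy of the body of that mapping, with the head variables identified with the arguments of the fact. If $r(u,v)$ is annotated by a mapping with head $r(x,x)$, this identifies $u$ with $v$. We call such a fact a *loop step*. Clearly, $\mathcal B$ maps to $\mathbf M(U(\mathcal B))$.

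A *witness* is an annotated ABox $\mathcal B$ together with a tuple $\mathbf a$. It consists of a *core*, which has at most $2|q_t|$ facts and mentions all of $\mathbf a$, and of one tree attached to each core constant. We require:

- **(W1)** $q_t(\mathbf a)$ follows from $\mathcal O$, the core, and the types of the attached trees;
- **(W2)** the trees have outdegree at most $c$, and their depth and Strahler number obey any bounds that hold for all critical concepts;
- **(W3)** loop steps in the core have the form $r(b,b)$, and no tree has a downward path of $c$ loop steps;
- **(W4)** $U(\mathcal B)\not\models q_s(\mathbf a)$.

**Lemma 8.** *There is a counterexample iff there is a witness.*

*Proof.* The unfolding of a witness is a counterexample. Conversely, let $(D,\mathbf a)$ be a counterexample, and choose the core by applying (F3) to $\mathbf M(D)$. At each core constant $b$, attach a smallest concept that satisfies (W2), has type $\mathsf{tp}_{\mathbf M(D)}(b)$, and maps to $\mathbf M(D)$ at $b$. Such a concept exists by Lemma 4.

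Fix a producing mapping for each fact of $\mathbf M(D)$, and annotate each fact of $\mathcal B$ with the mapping fixed for its image. Then $U(\mathcal B)$ maps to $D$, fixing $\mathbf a$, which gives (W4).

The $c+1$ nodes on a path of $c$ loop steps would all have the same image, and two of their subtrees would have the same type. Replacing the upper subtree by the lower one preserves the homomorphism, the type, and (W2). This contradicts minimality, so (W3) holds. ∎

Put $L=2c(|q_s|+1)$. The *window* at a tree node is the part of its subtree that lies at most $L$ levels below it. The *top window* consists of the core and the windows at the core constants.

Windows have at most exponential size. If the Strahler number is at most $k$, then a window has at most $((c+1)(L+1))^k$ nodes. This follows by induction on $k$: the nodes of largest rank form a path with at most $L+1$ nodes, and the subtrees hanging off this path have smaller rank. For shallow and thin $\mathcal O$, windows therefore have polynomial size.

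**Lemma 9.** *Let $\mathcal B$ satisfy (W3), and let $p$ be a connected component of a CQ in $q_s$ that has a match in $U(\mathcal B)$ respecting $\mathbf a$. Then $p$ has such a match in $U(X)$ for a connected $X\subseteq\mathcal B$ whose constants have pairwise distance less than $L$. If $p$ has an answer variable, then $X$ mentions a core constant.*

*Proof.* For each atom of $p$, choose a fact of $\mathcal B$ whose body copy contains the image of the atom. Add all loop steps in the identification classes of the constants of these facts. The resulting set $X$ supports the match, is connected, and mentions the relevant constants of $\mathbf a$. By (W3), each class has diameter at most $2c-2$. Any two constants of $X$ are joined through at most $|q_s|$ chosen facts and $|q_s|+1$ classes, so their distance is less than $L$. ∎

Note that $X$ lies in the top window if it mentions a core constant. Otherwise, it lies in the window at its topmost node.

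*Proof of Theorem 7.* If $\mathcal O$ is shallow, witnesses have polynomial size. We can guess a counterexample and check it with an NP oracle, which gives the $\Pi^p_2$ bound.

Next, let $q_s$ be rooted and let $\mathcal B$ be a witness. Obtain $D'$ by unfolding the top window and adding $R(u,\dots,u)$ for every tree node $u$ of depth $L$ and every source relation $R$ used in $\mathbf M$. All mappings apply at such a $u$. Hence $\mathcal B$ maps to $\mathbf M(D')$, by collapsing the subtree at $u$ onto $u$.

Regard the facts added at $u$ as the body of one more unary fact at $u$. The proof of Lemma 9 shows that a match of $q_s(\mathbf a)$ in $D'$ cannot use them, and so it would contradict (W4). Thus $(D',\mathbf a)$ is a counterexample. Its size is polynomial if $\mathcal O$ is thin and exponential in general. Guessing and checking it gives the $\Pi^p_2$ and coNExpTime bounds.

For unrestricted $q_s$, we generate a witness window by window. Each tree node is decorated with a type and, if $\mathcal O$ is thin, with a rank bounded by a constant. First guess $\mathbf a$, the top window, and one connected component of each CQ in $q_s$. Check (W1), check (W3) for the core, and check that no chosen component has a match respecting $\mathbf a$ in the unfolding of the top window. Then apply the following procedure to the window at each core constant.

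1. Check the outdegree, the rank condition, the type (using (F2)), and (W3) at the root of the window.
2. Check that no chosen component without answer variables matches in the unfolding of the window.
3. For each child of the root, guess its window by adding one level to the part already known, and apply the procedure to it.

By Lemma 9, some computation terminates successfully iff a witness exists.

If $\mathcal O$ is thin, process the child of equal rank last, by a tail call. The recursion stack then holds a constant number of windows of polynomial size, which gives the PSpace bound. In general, choose the child universally. This uses alternating exponential space and gives the 2ExpTime bound. ∎

## Expressibility and Verification in $\mathcal{ALCHI}$: Upper Bound

**Theorem 10.** *In $[\mathcal{ALCHI},\mathrm{GAV}]$, expressibility and verification for UCQs are in 2NExpTime.*

We use two known results.

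- Given an $\mathcal{ALCHI}$-ontology, a UCQ, and an ABox signature, one can construct in double exponential time a monadic disjunctive Datalog program that computes the certain answers on non-empty ABoxes. It has at most exponentially many intensional relations and polynomially many variables per rule (Bienvenu et al. 2014; see Bourhis and Lutz 2016 for the bounds).
- For every finite structure $\mathfrak A$ and all $k,g$, there is a finite structure $\mathfrak B\to\mathfrak A$ of girth greater than $g$ such that $\mathfrak B\to\mathfrak C$ implies $\mathfrak A\to\mathfrak C$ for all $\mathfrak C$ with at most $k$ elements. This is the *sparse incomparability lemma* (Feder and Vardi 1998; Kun 2013).

If $q_t$ is Boolean and follows from $\mathcal O$ alone, we only need to test the empty database. Otherwise, let $\Pi$ be the program for $\mathcal O$ and $q_t$, which is then correct on the empty ABox as well. We restrict $\mathbf S$ to the relations that occur in $\mathbf M$ or $q_s$. Up to renaming, there are exponentially many tuples $\mathbf a$, and we treat each separately. All homomorphisms between databases in this section fix $\mathbf a$.

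A *colour* is a set of unary intensional relations of $\Pi$. A *colouring* assigns colours to constants and truth values to nullary intensional relations. It is *good* for $D$ if the resulting expansion of $\mathbf M(D)$ satisfies all non-goal rules and no goal rule produces $\mathsf{goal}(\mathbf a)$. For $\mathbf a$ over $\mathsf{adom}(\mathbf M(D))$, we have $\mathbf M(D),\mathcal O\models q_t(\mathbf a)$ iff $D$ has no good colouring.

Choose a polynomially bounded $n\ge|q_s|$, and call a database *small* if it has at most $n$ facts. We take $n$ large enough for the following to hold.

- A colouring is good for $D$ iff it is good for all small subsets of $D$.
- If $\mathbf M(D)$ mentions all of $\mathbf a$, then so does $\mathbf M(D')$ for a small $D'\subseteq D$.

Let $\nu$ exceed the number of constants in any small database. Let $\mathcal F$ be the set of the exponentially many small databases over the constants $\mathbf a,1,\dots,\nu$. Put
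$$\Phi(D)=\{F\in\mathcal F\mid F\to D\},\qquad t_D(b)=\{F\in\mathcal F\mid F\to D\text{ with }1\mapsto b\}.$$
For $\Phi\subseteq\mathcal F$, let $[\Phi]$ be the union of copies of its members that are disjoint outside $\mathbf a$. For $t\subseteq\mathcal F$, define $[t]_b$ in the same way, except that the constant $1$ of every copy becomes $b$. Call $\Phi$ *relevant* if $[\Phi]\not\models q_s(\mathbf a)$ and $\mathbf M([\Phi])$ mentions all of $\mathbf a$.

We define two kinds of structures, each with a $\nu$-ary relation $R_F$ for every $F\in\mathcal F$.

- The elements of $\mathfrak A_\Phi$ are the subsets of $\mathcal F$. A tuple $(t_1,\dots,t_\nu)$ is in $R_F$ if the database $F^*=F\cup[\Phi]\cup\bigcup_i[t_i]_i$ satisfies $\Phi(F^*)\subseteq\Phi$ and $t_{F^*}(i)\subseteq t_i$ for all $i$.
- Let $\kappa$ be a colouring of $\mathbf a$ and of the nullary relations. The elements of $\mathfrak C_\kappa$ are the colours. A tuple $(\gamma_1,\dots,\gamma_\nu)$ is in $R_F$ if $\kappa$, extended by $i\mapsto\gamma_i$, is good for $F$.

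**Lemma 11.** *There is no counterexample with tuple $\mathbf a$ iff for every relevant $\Phi$ there is a $\kappa$ with $\mathfrak A_\Phi\to\mathfrak C_\kappa$.*

The proof is in the appendix. There are double exponentially many $\Phi$. The structures have double exponentially many elements and exponentially many relations of polynomial arity, and can be computed in double exponential time. Guessing $\kappa$ and a homomorphism for each $\mathbf a$ and each relevant $\Phi$ proves Theorem 10.

## Lower Bounds: Forbidden Patterns

Apart from the one for $\Pi^p_2$, our lower bounds all pass through one intermediate problem.

A *template* is an ABox $\mathcal T$, whose constants are called *labels*, with a distinguished label $\rho$ that has no incoming edge. It is *acyclic* if it has no directed cycle. A *$\mathcal T$-ABox* is an ABox $\mathcal A$ with a homomorphism $\ell$ to $\mathcal T$ and a distinguished constant $a$ with $\ell(a)=\rho$.

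A *pattern* is a connected conjunction of atoms of the following forms, where $P,P'$ are sets of labels.

- $P(x)$ says that the label of $x$ is in $P$.
- $r(x,y)$ has its usual meaning, and $E(x,y)$ says that $r(x,y)$ holds for some $r$.
- The *clause atom* $[P(x)\vee P'(y)]_m$, with $m\geq1$, says that $P(x)$ holds, or $P'(y)$ holds, or the undirected distance between $x$ and $y$ is less than $m$. It may be used only if the edge atoms of the pattern contain an undirected path of length $m$ from $x$ to $y$.

Matches of patterns are preserved by label-preserving homomorphisms. An ABox *avoids* a set of patterns if none of them has a match.

An *avoidance instance* $(\mathcal T,C,\mathcal P)$ consists of a template, an $\mathcal{EL}$-concept, and a finite set of patterns. It is *solvable* if some $\mathcal T$-ABox avoids $\mathcal P$ and entails $C(a)$ under $\mathcal O$.

**Lemma 12.** *Fix an $\mathcal{ELHU}$-ontology. From an avoidance instance, one can compute in polynomial time mappings $\mathbf M$, a CQ $q_s$, and the CQ $q_t=\mathbf M(q_s)$ such that the instance is solvable iff there is a counterexample. If the template is acyclic, then $q_s$ is rooted.*

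The proof is in the appendix. By Lemma 2, unsolvability thus reduces to both expressibility and verification for CQs.

We next show how patterns constrain words of exponential length. Let $w\in\Sigma^{2^n}$. The *address tree* for $w$ is the complete binary tree of depth $n$ with the following *address labels*. The root has label $@$. The node with address $b_1\cdots b_j$, for $0<j<n$, has label $(j,b_j)$. The leaf whose address is $i$ in binary has label $(n,b_n,w[i])$. A constant $g$ *stores* $w$ if this tree maps to the ABox, preserving labels and edges, with its root sent to $g$.

We consider three kinds of conditions, where $\Sigma'\subseteq\Sigma$ and $R\subseteq\Sigma^2$.

- **(C1)** If $g$ satisfies a given pattern $\chi(z)$ and stores $w$, then $w[i]\in\Sigma'$ for all $i$ that have certain prescribed bits.
- **(C2)** Every stored word satisfies $(w[i],w[i+1])\in R$ for all $i<2^n-1$.
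- **(C3)** If $(g,g')$ satisfies $\chi(z,z')$, and $g,g'$ store $w,w'$, then $(w[i],w'[i])\in R$ for all $i$. Here $\chi$ is a *link*: an undirected path from $z$ to $z'$, of some length $m$, with label atoms.

An ABox is *regular* for a set of conditions if its constants with address labels form disjoint address trees and, whenever a link of length $m$ matches $(g,g')$, nodes of depth $j$ in the trees of $g$ and of $g'$ are at distance $m+2j$.

**Lemma 13.** *From a set of conditions, one can compute in polynomial time a set of patterns such that every ABox that avoids the patterns satisfies the conditions, and every regular ABox that satisfies the conditions avoids the patterns.*

*Proof.* A *descent* from $z$ is an $E$-path $z=z_0,\dots,z_n$ in which each $z_j$ must have an address label of depth $j$.

For (C1), take $\chi(z)$ and a descent that has the prescribed bits and ends in a symbol outside $\Sigma'$.

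For (C2), take one pattern for each $j\in\{1,\dots,n\}$ and $(\sigma,\sigma')\notin R$. It consists of two descents that share $z_0,\dots,z_{j-1}$, continue with the bits $01^{n-j}$ and $10^{n-j}$, and end in $\sigma$ and $\sigma'$.

For (C3), take one pattern for each $(\sigma,\sigma')\notin R$. It consists of $\chi(z,z')$, descents from $z$ and $z'$ that end in $\sigma$ and $\sigma'$, and the atoms
$$[\mathsf{Bit}_b(z_j)\vee\mathsf{Bit}_{1-b}(z'_j)]_{m+2j}\qquad(1\le j\le n,\ b\in\{0,1\}),$$
where $\mathsf{Bit}_b$ is the set of address labels with bit $b$. These atoms hold whenever the two addresses are equal. In a regular ABox, they hold only then. ∎

We reduce from standard tiling problems (Chlebus 1986; Börger, Grädel, and Gurevich 1997). The input is a number $n$ in unary, a set $\Theta$ of tiles, matching relations $H,V\subseteq\Theta^2$, and a tile $t_0$ for the origin. A longer initial row can be compiled into the tiles. Tiling a corridor of width $n$ with a prescribed last tile is PSpace-complete. Tiling the square of side $2^n$ is NExpTime-complete, and tiling the torus of side $2^{2^n}$ is 2NExpTime-complete.

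## Expressibility and Verification in $\mathcal{ELH}$: Lower Bounds

**Theorem 14.** *Let $\mathcal O$ be an $\mathcal{ELH}$-ontology. For CQs, expressibility and verification under $\mathcal O$ are*

1. *$\Pi^p_2$-hard, even for rooted source queries;*
2. *PSpace-hard if $\mathcal O$ is not shallow;*
3. *2ExpTime-hard, and coNExpTime-hard for rooted source queries, if $\mathcal O$ is branching.*

*Proof of Point 1.* We give a rooted variant of a reduction of LMS. Consider $\forall x_1\cdots x_n\exists\mathbf y\,\psi$ with $n\ge1$ and $\psi$ in 3CNF. Let $\mathbf y_c$ list the existential variables of clause $c$, and put
$$q_s(u,v)=\exists\mathbf y\;Z(u,v)\wedge\bigwedge_cR_c(u,\mathbf y_c).$$
Read $u$ as false and $v$ as true. For $b\in\{0,1\}$, let $\beta_{i,b}$ consist of $G(u)$, $Z(u,v)$, and all atoms $R_c(u,\mathbf z)$, with $\mathbf z$ over $\{u,v\}$, such that $x_i\mapsto b$ or $\mathbf y_c\mapsto\mathbf z$ makes a literal of $c$ true. For each $i$, take a fresh role name $r_i$ and three mappings with head $r_i(u,v)$. Their bodies are $\beta_{i,0}$, $\beta_{i,1}$, and the atoms of $q_s$. Because of $G$ and $Z$, we have $\mathbf M(q_s)=\bigwedge_ir_i(u,v)$.

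For $\mathbf b\in\{0,1\}^n$, the database $D_{\mathbf b}=\bigcup_i\beta_{i,b_i}$ satisfies $q_s(u,v)$ iff $\psi(\mathbf b,\mathbf y)$ is satisfiable. A false formula therefore yields a counterexample. Conversely, in a counterexample $(D,aa')$, every fact $r_i(a,a')$ must be produced by some $\beta_{i,b_i}$. Then $D_{\mathbf b}$ maps to $D$ with $uv\mapsto aa'$, so $\psi(\mathbf b,\mathbf y)$ is unsatisfiable. ∎

For Points 2 and 3, we use $\mathcal O$ to force the existence of a tree. The *spectrum* of a concept $W$ is $\mathsf{sp}(W)=\{\mathsf{tp}(C)\mid C\to W\}$. There are finitely many spectra, and $\mathsf{tp}(W)$ is the largest element of $\mathsf{sp}(W)$.

A template is *typed* if each label $\lambda$ is assigned a critical concept
$$W(\lambda)=A_1\sqcap\dots\sqcap A_k\sqcap\exists r_1.W_1\sqcap\dots\sqcap\exists r_m.W_m$$
and disjoint sets of labels $N_1,\dots,N_m$, called its *slots*, such that

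- $\mathsf{sp}(W(\lambda'))=\mathsf{sp}(W_j)$ for all $\lambda'\in N_j$, and
- the facts with first argument $\lambda$ are exactly the $A_i(\lambda)$ and the $r_j(\lambda,\lambda')$ with $\lambda'\in N_j$.

A *run* is a finite labelled tree in which each node with label $\lambda$ carries $A_1,\dots,A_k$ and has exactly $m$ children. Its $j$-th child is attached by $r_j$ and has a label from $N_j$.

**Lemma 15.** *Let $\mathcal T$ be typed, and let $C_{\mathcal T}$ be the conjunction of $\mathsf{tp}(W(\rho))$. A $\mathcal T$-ABox entails $C_{\mathcal T}(a)$ iff some run maps to it, preserving labels, with its root sent to $a$.*

*Proof.* By (F2) and induction, a run with root label $\lambda$ has type $\mathsf{tp}(W(\lambda))$. This proves "if".

For "only if", we may assume by (F1) that the ABox is a finite tree. We prove two claims by induction on the height of a node $u$, where $W=W(\ell(u))$:

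(a) $\mathsf{tp}(u)\in\mathsf{sp}(W)$;

(b) if $\mathsf{tp}(u)=\mathsf{tp}(W)$, then some run maps to the ABox at $u$.

For each child $u'$ of $u$ with label in slot $N_j$, claim (a) provides a concept $C_{u'}\to W_j$ of type $\mathsf{tp}(u')$. In the subtree at $u$, replace the subtree at each $u'$ by $C_{u'}$. The result is a concept $C$ of type $\mathsf{tp}(u)$ with a natural homomorphism $g:C\to W$. This proves (a).

If $\mathsf{tp}(u)=\mathsf{tp}(W)$, then criticality yields an $f:W\to C$, and $g\circ f$ is the identity. Hence $u$ carries all $A_i$, and $f$ maps each $W_j$ into $C_{u'}$ for a child $u'$ in slot $N_j$. For this child, $\mathsf{tp}(u')=\mathsf{tp}(W_j)=\mathsf{tp}(W(\ell(u')))$, so some run maps at $u'$. This proves (b).

Finally, (a) and the entailment of $C_{\mathcal T}(a)$ give $\mathsf{tp}(a)=\mathsf{tp}(W(\rho))$, so (b) applies at the root. ∎

A *grammar* is a finite set $\Gamma$ of symbols with a start symbol $\rho$. Each symbol has at most two slots, which are subsets of $\Gamma\setminus\{\rho\}$. A *tree of the grammar* is a finite labelled tree with root label $\rho$ in which every node has exactly one child per slot, labelled from that slot. The grammar is *linear* if no symbol has two slots, and *acyclic* if no symbol is reachable from itself.

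*Grammar avoidance* asks whether some tree of a given grammar avoids a given set of patterns. These patterns use $E$ as their only edge relation.

**Lemma 16.** *If $\mathcal O$ is branching, then grammar avoidance reduces to solvability of avoidance instances, and acyclic grammars yield acyclic templates. If $\mathcal O$ is not shallow, then there is such a reduction for linear grammars.*

*Proof.* Let $\mathcal O$ be branching, and take a critical concept whose Strahler number exceeds the number of spectra. Give each node as its rank the number of distinct spectra that occur in its subtree. No child has a larger rank than its parent, so some node $v$ must have two children of its own rank. The spectrum of $v$ then occurs in the subtrees of both children. By Lemma 4, we obtain a critical $W$ with nodes $v_0,v_1$, in the subtrees of different children of the root, such that
$$\mathsf{sp}(W_{v_0})=\mathsf{sp}(W_{v_1})=\mathsf{sp}(W).$$

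Obtain $K$ by replacing both $W_{v_0}$ and $W_{v_1}$ by copies of $W$. Let the *port* $u_i$ be the copy of $v_{1-i}$ in the copy placed at $v_i$. The two ports have the same depth $d$ and lie below different children of the root. Assigning $W_v$ to every copy of a node $v$ makes $K$ a typed template.

If $\mathcal O$ is merely not shallow, then a spectrum repeats along a path of some critical concept. This gives a critical $K$ with a single port $u_0$, of some depth $d\geq 1$, that has the spectrum of the root. In both cases, $K$ depends only on $\mathcal O$.

Given a grammar, take a copy of $K$ with root $\gamma$ for each $\gamma\in\Gamma$, and associate the slots of $\gamma$ with distinct ports of this copy. For each slot, delete the subtree at its port, and let the edge into that port lead to all symbols in the slot instead. The resulting template $\mathcal T$ is typed, and it is acyclic if the grammar is.

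Runs with root label $\rho$ correspond to trees of the grammar, whose nodes are the nodes of the run with labels in $\Gamma$. The children of such a node are the $\Gamma$-labelled nodes $d$ levels below it. Distances between such nodes are multiplied by exactly $d$.

We therefore translate a pattern by adding $\Gamma(x)$ for each variable $x$, replacing each $E$-atom by an $E$-path of length $d$, and multiplying the indices of clause atoms by $d$. A tree avoids the original patterns iff its run avoids the translated patterns $\mathcal P$. By Lemma 15 and the preservation of matches, $(\mathcal T,C_{\mathcal T},\mathcal P)$ is solvable iff some run with root label $\rho$ avoids $\mathcal P$. ∎

Points 2 and 3 of Theorem 14 follow from Lemmas 12 and 16 and the next lemma.

**Lemma 17.** *Grammar avoidance is PSpace-hard for linear grammars, NExpTime-hard for acyclic grammars, and 2ExpTime-hard in general.*

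*Proof. Linear grammars.* We write out a corridor tiling row by row. The symbols are $\rho$, a symbol $\mathsf{end}$ without slots, and all $(j,t)$ with $0\le j<n$ and $t\in\Theta$. The slot of $\rho$ is $\{(0,t_0)\}$. For $j<n-1$, the slot of $(j,t)$ contains all $(j+1,t')$ with $(t,t')\in H$. The slot of $(n-1,t)$ contains all $(0,t')$, and also $\mathsf{end}$ if $t$ is the prescribed last tile. The patterns are the paths of length $n$ whose end tiles violate $V$.

In the remaining cases, the grammar generates address trees. Each non-leaf address label has two slots, which contain the labels of the next depth with bit $0$ and with bit $1$.

*Acyclic grammars.* We encode a tiling of the square of side $2^n$. Using separate symbols that record depth and bit, generate a complete binary tree of depth $n$. Give each of its leaves one child $@$, which stores a row in $\Theta^{2^n}$. Condition (C1) places $t_0$ at the origin, and (C2) enforces $H$. We enforce $V$ by (C3), with one link for each $j\in\{1,\dots,n\}$. This link descends from a common node along the bits $01^{n-j}$ and $10^{n-j}$, and then moves to the two $@$-nodes. All trees of the grammar are regular, so Lemma 13 applies.

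*General grammars.* Consider an alternating Turing machine that starts on the empty tape, stays within cells $0,\dots,2^n-1$, and has two successors for each non-halting configuration. It is 2ExpTime-hard to decide, given such a machine and $n$, whether there is a finite accepting computation tree (Chandra, Kozen, and Stockmeyer 1981).

Write a configuration as a string $u$ that records the state in the scanned cell. Represent it by the word $w[i]=(u[i-1],u[i],u[i+1])$, with blanks outside the tape. There are functions $f_0,f_1$ such that cell $i$ of the $b$-th successor is $f_b(w[i])$.

The grammar has configuration symbols $(b,\kappa)$ with $b\in\{0,1,*\}$ and $\kappa\in\{\exists,\forall,\mathsf{acc}\}$. Each has the two slots $\{@\}$ and $\{\kappa\}$. The slot of $\rho$ contains all $(*,\kappa)$. The symbol $\exists$ has one slot, containing all $(0,\kappa)$ and $(1,\kappa)$. The symbol $\forall$ has one slot for the $(0,\kappa)$ and one for the $(1,\kappa)$. The symbol $\mathsf{acc}$ has no slots.

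Using (C1) and (C2), we require the following.

- Consecutive triples overlap correctly, and the two outer entries are blank.
- The word at a node $(b,\kappa)$ contains only states of kind $\kappa$.
- The word at a node $(*,\kappa)$ represents the initial configuration. Here we treat separately address $0$ and, for each $j$, the addresses whose $j$-th bit is $1$.

A link of length four joins the $@$-child of a configuration node to the $@$-child of a next configuration node with label $(b,\kappa)$. Along it, (C3) requires the middle entry of $w'[i]$ to be $f_b(w[i])$.

All trees of the grammar are regular. By induction from the root, those that satisfy the conditions represent exactly the accepting computation trees. ∎

## Expressibility and Verification with Disjunction: Lower Bound

**Theorem 18.** *Let $\mathcal O$ be a disjunctive $\mathcal{ELHU}$-ontology. Expressibility and verification under $\mathcal O$ are 2NExpTime-hard for CQs, even for rooted source queries.*

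*Proof.* Given a torus tiling problem, we construct an avoidance instance with an acyclic template that is solvable iff there is *no* tiling. By Lemma 12, this suffices.

*A Boolean choice.* Call an $\mathcal{EL}$-concept *convex* if, whenever it entails a disjunction of $\mathcal{EL}$-concepts under $\mathcal O$, it entails one of the disjuncts. Every concept inclusion in $\mathcal O$ is equivalent to finitely many inclusions of an $\mathcal{EL}$-concept in such a disjunction. If all concepts were convex, $\mathcal O$ would thus be equivalent to an $\mathcal{ELH}$-ontology.

Let $B$ be a non-convex concept of least depth, and take $\mathcal{EL}$-concepts with
$$\mathcal O\models B\sqsubseteq T\sqcup F_1\sqcup\dots\sqcup F_k,\qquad k\ge1,$$
such that no disjunct can be omitted. Call the symbols of $\mathcal O$ and of these concepts *old*. There are models of $\mathcal O$ over the old symbols that contain the following elements.

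- $d_1$ satisfies $B$ and $T$, but no $F_j$.
- $d_0$ satisfies $B$, but not $T$.
- For each non-root node $v$ of $B$, the element $d_v$ satisfies exactly the $\mathcal{ELU}$-concepts over old symbols that $B_v$ entails under $\mathcal O$. It exists by compactness, since $B_v$ is convex.
- $d_\infty$ satisfies all old concept names and has a loop for every old role name. It thus satisfies all $\mathcal{ELU}$-concepts over old symbols.

*Switches.* We simulate disjunction in the query by a device of the kind used by Lutz and Wolter (2012). The role names $s,e_0,e_1,p_t,h_i$ below are fresh. For a family $\mathbf X=(X_i)$ of $\mathcal{EL}$-concepts, let $\langle p\rangle\mathbf X$ be $\exists p.Y$, where $Y$ is the conjunction of all $\exists h_i.X_i$.

A *$(p,\mathbf X)$-switch* from $u$ to $u'$ has, for each index $j$, a new node $w_j$ with facts $p(u,w_j)$ and $h_j(w_j,u')$. For each $i\neq j$, it also has an $h_i$-edge from $w_j$ to a new copy of $X_i$. If $u'$ satisfies some $X_j$, then $u$ satisfies $\langle p\rangle\mathbf X$.

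Put $\mathbf F=(F_1,\dots,F_k)$ and $\mathbf X=(X_0,\dots,X_k)$, where
$$X_0=\exists e_0.T\sqcap\mathop{\sqcap}_{t\in\Theta}\langle p_t\rangle\mathbf F,\qquad X_j=F_j\sqcap\exists e_0.T\sqcap\exists e_1.T\quad(j\ge1).$$
The concept of our instance is $C=(\exists s.)^{n+2}\langle s\rangle\mathbf X$.

*The template.* A node *carries* a concept if it is the root of a private copy of that concept. The template consists of the following parts.

- The address labels over $\Sigma=\{0,1\}^4$. Leaf labels carry $T$. The other address labels carry $B$ and have $e_b$-edges to all address labels of the next depth with bit $b$.
- The tile labels $t\in\Theta$, which carry $B$.
- A label $\mathsf{cell}$, with an $e_0$-edge to $@$ and a $(p_t,\mathbf F)$-switch to each $t\in\Theta$.
- The *conflict labels* $(H,t,t')$ for $(t,t')\notin H$, $(V,t,t')$ for $(t,t')\notin V$, and $(0,t,t)$ for $t\ne t_0$. Each carries $F_1$, has an $e_0$-edge to its first tile, and has an $e_1$-edge to its second tile.
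- An $s$-path of length $n+2$ from $\rho$. Its last node has an $(s,\mathbf X)$-switch to every *test label*, that is, to every non-leaf address label, to $\mathsf{cell}$, and to every conflict label.

This template is acyclic.

*The patterns.* Write $w[i]=(x_i,c_i,y_i,c'_i)$. Here $x_i,y_i$ are the bits of two coordinates, least significant first, and $c_i,c'_i$ are carries. By (C1) and (C2), we require $c_0=c'_0=1$, $c_{i+1}=c_i\wedge x_i$, and $c'_{i+1}=c'_i\wedge y_i$. The words that satisfy this correspond bijectively to the positions of the torus.

An $@$-constant $g$ *serves* a tile constant $u$ if some $\mathsf{cell}$-constant has an edge to $g$ and a directed path of length two to $u$. Suppose that $g$ and $g'$ serve an $e_0$-successor and an $e_1$-successor of a conflict constant. This is a link of length eight.

For $H$-conflicts, we require by (C3) that $g'$ stores the right neighbour of any position stored at $g$. That is, its coordinate bits are $x_i\oplus c_i$ and $y_i$. For $V$-conflicts, we likewise require the upper neighbour. For conflicts $(0,t,t)$, we require by (C1) that all coordinate bits stored at $g$ are zero. Lemma 13 turns these conditions into patterns.

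*If there is no tiling, the instance is solvable.* For each position $\pi$, take an address tree, a $\mathsf{cell}$-constant, and tile constants $u_{\pi,t}$, connected as in the template. Add a conflict constant for each forbidden pair of tiles on neighbouring positions, and for each $t\ne t_0$ at the origin. Join $a$ to each test constant by a private $s$-path and switch. All carried concepts and all other switches are private as well.

Links match only between different address trees. A path between nodes of depth $j$ in different address trees has length at least $8+2j$ if it avoids $a$, and at least $2(n+4)$ if it passes through $a$. The ABox is therefore regular. It satisfies the conditions, so it avoids the patterns.

Suppose that $C(a)$ fails in some model. Then no test constant satisfies any $X_j$. By induction from the leaves, all address constants satisfy $T$. As $X_0$ fails at the $\mathsf{cell}$-constant of $\pi$, there is a tile $\tau(\pi)$ such that $u_{\pi,\tau(\pi)}$ satisfies no $F_j$, and hence satisfies $T$. As $X_1$ fails at all conflict constants, $\tau$ is a tiling, a contradiction.

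*If there is a tiling $\tau$, the instance is not solvable.* Let $\mathcal A$ be any $\mathcal T$-ABox that avoids the patterns. We declare some of its constants *true*.

- All constants with leaf labels are true.
- Another address constant is true if it has a true $e_0$-successor and a true $e_1$-successor. In particular, a true $@$-constant stores a position.
- A constant with tile label $t$ is true if it is served by a constant that stores a position $\pi$ with $\tau(\pi)=t$.

Assign an element $\delta(u)$ to each constant $u$. If $u$ has a tile label or a non-leaf address label, take $d_1$ if $u$ is true and $d_0$ otherwise. If its label is a non-root node $v$ in the copy of $B$ carried by one of these labels, take $d_v$. In all other cases, take $d_\infty$.

Let $\mathcal I$ be the disjoint union of $\mathcal A$ and the models chosen above. Additionally give each $u$ the concept names and successors of $\delta(u)$, and close under the role inclusions.

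We claim that $u$ and $\delta(u)$ satisfy the same $\mathcal{ELU}$-concepts over old symbols, and argue by induction on concepts. All concept names asserted at $u$ hold at $\delta(u)$. The only remaining non-trivial case is that $\delta(u)\neq d_\infty$ and $u$ satisfies $\exists r.X$ through a fact $r'(u,u')\in\mathcal A$ with $\mathcal O\models r'\sqsubseteq r$. Then $\delta(u')=d_v$ for a node $v$ such that $\delta(u)$ satisfies $\exists r'.B_v$. By induction, $d_v$ satisfies $X$, so $\mathcal O\models B_v\sqsubseteq X$. Hence $\delta(u)$ satisfies $\exists r.X$, which proves the claim.

Thus $\mathcal I$ is a model of $\mathcal O$ and $\mathcal A$, and it interprets the fresh roles exactly as $\mathcal A$ does. Suppose that $a$ satisfies $C$. In a switch of the template, the only $h_j$-edge from $w_j$ leads to the target of the switch. So some test constant $u$ satisfies some $X_j$. There are three cases.

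- If $u$ has an address label, then $j\ge1$ and $u$ has true $e_0$- and $e_1$-successors. So $u$ is true and cannot satisfy $F_j$.
- If $u$ has label $\mathsf{cell}$, then $j=0$ and some $e_0$-successor of $u$ stores a position $\pi$. Put $t=\tau(\pi)$. Since $u$ satisfies $\langle p_t\rangle\mathbf F$, it has a path of length two to a constant with label $t$ that satisfies some $F_i$. But this constant is true.
- If $u$ has a conflict label, then $j\geq1$ and $u$ has true $e_0$- and $e_1$-successors. By the conditions, the positions that make them true show that $\tau$ violates $H$, $V$, or the requirement at the origin.

Each case is contradictory, so $\mathcal A$ does not entail $C(a)$. ∎

This completes the proof of Theorem 6. Combining the lower bounds with Theorem 10 and with the upper bounds of LMS for $\mathcal{ELHI}$ answers their two questions.

**Corollary 19.** *For CQs as well as for UCQs, expressibility and verification in $[\mathcal L,\mathrm{GAV}]$ are*

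1. *2ExpTime-complete, and coNExpTime-complete for rooted source queries, if $\mathcal L$ is between $\mathcal{EL}$ and $\mathcal{ELHI}$;*
2. *2NExpTime-complete, also for rooted source queries, if $\mathcal L$ is between $\mathcal{ELU}$ and $\mathcal{ALCHI}$.*

## Conclusion

Our classification of individual ontologies does not cover inverse roles or negation, and it would be interesting to extend it. With inverse roles, the finiteness argument behind Lemma 4 is no longer available. With negation, one also has to decide whether databases that are inconsistent with the ontology should count; Theorem 10 follows Definition 1 and counts them. Classifications for mappings beyond GAV and for sources with integrity constraints are further natural goals.

## Appendix

### Proof of Lemma 11

"if". Let $D\not\models q_s(\mathbf a)$, and let $\mathbf M(D)$ mention all of $\mathbf a$. Put $\Phi=\Phi(D)$. This set is relevant, by the choice of $n$ and because $[\Phi]\to D$. Take a homomorphism $f:\mathfrak A_\Phi\to\mathfrak C_\kappa$. Extend $\kappa$ by giving each constant $b$ outside $\mathbf a$ the colour $f(t_D(b))$.

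Every small $D'\subseteq D$ is an isomorphic copy of some $F\in\mathcal F$ under a renaming $i\mapsto b_i$, where $b_i$ is arbitrary if $i$ does not occur in $F$. For $t_i=t_D(b_i)$, the renaming extends to a homomorphism $F^*\to D$. Hence $(t_1,\dots,t_\nu)\in R_F$ in $\mathfrak A_\Phi$, and the colouring is good for $D'$. It is therefore good for $D$, and $(D,\mathbf a)$ is not a counterexample.

"only if". Let $\Phi$ be relevant and suppose that $\mathfrak A_\Phi$ maps to no $\mathfrak C_\kappa$. The sparse incomparability lemma gives a structure $\mathfrak B$ of girth greater than $n$ that maps to no $\mathfrak C_\kappa$, together with a homomorphism $h:\mathfrak B\to\mathfrak A_\Phi$. The girth bound means that no fact of $\mathfrak B$ repeats an element and that the incidence graph of any $n$ or fewer facts is a forest.

Use the elements of $\mathfrak B$ as fresh constants. Take one copy of $[\Phi]$, and one copy of $[h(b)]_b$ for each element $b$. For a fact $e=R_F(b_1,\dots,b_\nu)$ of $\mathfrak B$, let $D_e$ be the union of $[\Phi]$, the databases $[h(b_i)]_{b_i}$, and $F$ with each $i$ renamed to $b_i$. Thus $D_e$ is a copy of the database $F^*$ for the tuple $(h(b_1),\dots,h(b_\nu))$. For a set $\mathcal E$ of facts of $\mathfrak B$, put $D_{\mathcal E}=[\Phi]\cup\bigcup_{e\in\mathcal E}D_e$. Let $D$ be this database for the set of all facts.

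A good colouring of $D$ would give a homomorphism from $\mathfrak B$ to some $\mathfrak C_\kappa$. Since $\mathbf M(D)$ mentions all of $\mathbf a$, it follows that $\mathbf M(D),\mathcal O\models q_t(\mathbf a)$.

It remains to show that $D\not\models q_s(\mathbf a)$. Otherwise, take a smallest $\mathcal E$ with $D_{\mathcal E}\models q_s(\mathbf a)$. Then $|\mathcal E|\le n$, and $\mathcal E\neq\emptyset$ because $\Phi$ is relevant. By the girth bound, some $e\in\mathcal E$ shares at most one element $b$ with the other facts in $\mathcal E$.

Fix a match of $q_s(\mathbf a)$ in $D_{\mathcal E}$, and let $X\subseteq D_e$ be the set of facts in its image that lie outside $D_{\mathcal E\setminus\{e\}}$. The database $X$ is small, and it shares with $D_{\mathcal E\setminus\{e\}}$ no constants other than $b$ and those in $\mathbf a$. By the definition of $\mathfrak A_\Phi$, $X$ maps to $[h(b)]_b$ with $b$ fixed. If there is no shared element $b$, it maps to $[\Phi]$. In either case, we can move the match into $D_{\mathcal E\setminus\{e\}}$, contradicting minimality. ∎

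### Proof of Lemma 12

Let $(\mathcal T,C,\mathcal P)$ be the instance, $\Lambda$ its set of labels, and $\#$ an additional label.

*Patterns as CQs.* The *basic* source relations are the following.

- A unary $L_P$ for each set $P$ that occurs in $\mathcal P$ and each singleton $P\subseteq\Lambda\cup\{\#\}$. We write $L_\lambda$ for $L_{\{\lambda\}}$.
- A binary $E$, and a binary $E_r$ for each role name $r$ of the instance.
- A binary $S_P$ for $P=\Lambda$ and for each $P$ that occurs in a clause atom.

The intended meaning of $S_P(u,v)$ is that $u=v$, or that $\ell(u)\in P$ and $v$ is adjacent to $u$. Translate $P(x)$ to $L_P(x)$, translate $r(x,y)$ to $E_r(x,y)$, and translate $[P(x)\vee P'(y)]_m$ to
$$S_P(x,y_1)\wedge S_\Lambda(y_1,y_2)\wedge\dots\wedge S_\Lambda(y_{m-1},y_m)\wedge S_{P'}(y,y_m)$$
with fresh variables $y_i$. Under the intended meaning, this says that the distance between $x$ and $y$ is at most $m-1$ plus the number of true atoms among $P(x)$ and $P'(y)$. The rest of the pattern bounds the distance by $m$, so the translation is exact.

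Let $\varphi_1,\dots,\varphi_k$ be the translated patterns together with the CQs $L_\lambda(z)\wedge L_{\lambda'}(z)$ for all distinct $\lambda,\lambda'\in\Lambda\cup\{\#\}$. All of them are connected. Make their variables disjoint, and choose a variable $z_j$ in each $\varphi_j$.

*Removing the union.* Using new relations $G,J_0,\dots,J_k$, put
$$\mathsf{sel}(y)=J_0(y,s)\wedge\bigwedge_{j=1}^k\big(J_j(s,z_j)\wedge\varphi_j\big).$$
The conjunction $\mathsf{gad}(x)$ has private variables $o,s_1,\dots,s_k$. It consists of $G(x)$, all basic atoms over the single variable $o$, and the atoms
$$J_0(x,s_i),\qquad J_i(s_i,x),\qquad J_j(s_i,o)\qquad(1\le i,j\le k,\ j\ne i).$$
Suppose that a database satisfies $\mathsf{gad}(b)$ and that some $\varphi_i$ has a match with $z_i\mapsto b$. Then $\mathsf{sel}(b)$ holds: send $s$ to $s_i$ and all other $\varphi_j$ to $o$.

*Queries and mappings.* Let $q_t(x)$ be the tree-shaped CQ for $\mathsf{Root}\sqcap C$, where $\mathsf{Root}$ is a fresh concept name. With a new relation $Z_z$ for every variable $z$ of $q_t$, put
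$$\mathsf{star}=L_\rho(x)\wedge\bigwedge_zZ_z(x,z)\wedge\bigwedge_{z\ne x}L_\#(z).$$
The source query $q_s(x)$ is $\mathsf{star}\wedge\mathsf{sel}(y)$, with all variables except $x$ quantified. If $\mathcal T$ is acyclic, we add an $S_\Lambda$-path of length $|\Lambda|$ from $x$ to $y$. This makes $q_s$ rooted.

Let $\mathsf{node}_\lambda(x)=\mathsf{gad}(x)\wedge\bigwedge_{P\ni\lambda}L_P(x)\wedge\bigwedge_PS_P(x,x)$. The *main* mappings are

- $\mathsf{node}_\rho(x)\wedge\mathsf{star}\to\mathsf{Root}(x)$;
- $\mathsf{node}_\lambda(x)\to A(x)$ for each $A(\lambda)\in\mathcal T$;
- for each $r(\lambda,\lambda')\in\mathcal T$, the mapping with head $r(x,x')$ and body
$$\mathsf{node}_\lambda(x)\wedge\mathsf{node}_{\lambda'}(x')\wedge E(x,x')\wedge E_r(x,x')\wedge\bigwedge_{P\ni\lambda}S_P(x,x')\wedge\bigwedge_{P\ni\lambda'}S_P(x',x).$$

For each atom of $q_t$, there is also an *auxiliary* mapping that has this atom as its head and all atoms of $q_s$ as its body.

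No main mapping applies to $q_s$, since $G$ does not occur there. Because of the atoms $Z_z(x,z)$, every endomorphism of the database $q_s$ fixes all variables of $q_t$. Hence $\mathbf M(q_s)=q_t$.

*From solutions to counterexamples.* Let $\mathcal A$ solve the instance. Annotate each fact of $\mathcal A\cup\{\mathsf{Root}(a)\}$ with the main mapping determined by its labels, and let $D$ be the unfolding. Then $\mathbf M(D),\mathcal O\models q_t(a)$.

A match of $\mathsf{sel}$ in $D$ would send $s$ to a copy of some $s_i$, and thus $z_i$ to a constant of $\mathcal A$. Basic facts connect constants of $\mathcal A$ only with each other, and on these constants they have their intended meaning. As $\varphi_i$ is connected, it would exhibit a pattern match in $\mathcal A$ or a constant with two labels. Both are impossible, so $D\not\models q_s(a)$.

*From counterexamples to solutions.* Let $(D,a)$ be a counterexample. Every ABox is consistent with $\mathcal O$, and $\mathsf{Root}$ does not occur in $\mathcal O$. Hence $\mathsf{Root}(a)\in\mathbf M(D)$. As $D\not\models q_s(a)$, this fact is produced by the main mapping, so $\mathsf{star}$ and $\mathsf{node}_\rho$ hold at $a$.

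Let $\Delta$ be the set of constants reachable from $a$ along role facts produced by main mappings. Each $b\in\Delta$ satisfies some $\mathsf{node}_\lambda$. If $\mathsf{sel}(b)$ fails, then $\lambda$ is the only element of $\Lambda\cup\{\#\}$ with $L_\lambda(b)\in D$.

We claim that $\mathsf{sel}$ fails throughout $\Delta$. This is immediate if $q_s$ has no $S_\Lambda$-path from $x$ to $y$. Otherwise, $\mathsf{sel}$ fails within $|\Lambda|$ steps from $a$. The labels along a path of $|\Lambda|$ steps from $a$ would then be unique and would form a walk of that length in $\mathcal T$. As $\mathcal T$ is acyclic, there is no such path, and the claim follows.

Every $b\in\Delta$ thus has a unique label $\ell(b)\in\Lambda$. Since $\rho$ has no incoming edge, only $a$ has label $\rho$. If an auxiliary mapping produces a fact with first argument $b$, then either $L_\#(b)$ holds, or both $L_\rho(b)$ and $q_s(b)$ hold. Neither is possible for $b\in\Delta$.

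Consequently, no role fact of $\mathbf M(D)$ leaves $\Delta$, and the facts with first argument in $\Delta$, other than $\mathsf{Root}(a)$, form a $\mathcal T$-ABox $\mathcal A$. The database $D$ contains all basic facts that hold in $\mathcal A$ under the intended meaning. A pattern match in $\mathcal A$ would therefore make $\mathsf{sel}$ true in $\Delta$. So $\mathcal A$ avoids $\mathcal P$.

Finally, suppose that $C(a)$ fails in a model of $\mathcal A$ and $\mathcal O$. Add $\mathsf{Root}(a)$, and add the constants of $\mathbf M(D)$ outside $\Delta$ as new elements. Let these satisfy all concept names and have edges of all roles to all elements. The new elements satisfy every $\mathcal{ELU}$-concept, and the old elements gain no successors. We obtain a model of $\mathbf M(D)$ and $\mathcal O$ in which $q_t(a)$ fails, a contradiction. Hence $\mathcal A$ solves the instance. ∎
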